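# Sketching Finetuned Models: The Optimal Size of Networks that Learn on LoRAs

Claude

*Autonomous unpublished manuscript*

## Abstract

Small networks can predict the performance of large finetuned models from their LoRA weights alone. Existing universality theorems do not explain this, because they require predictors at least as wide as the base model. We determine how large such a predictor must be. Consider a deep base network of width $n$ with smooth activations, and noise-stable LoRAs that perturb its hidden states by Euclidean norm at most $\rho$. We construct a GL-net of width $\tilde O(\rho^2)$, with $\tilde O(n\rho^2)$ parameters, that predicts the loss of the finetuned model. The width depends only polylogarithmically on $n$, and one set of weights serves every LoRA rank. The weights can be computed from the base model without any finetuned examples, or learned from $\tilde O(n\rho^2)$ labelled LoRAs without the base model. We prove that the width, the size and the sample complexity are all optimal up to polylogarithmic factors, even at rank one. The last two lower bounds hold for every architecture. Smoothness is necessary: ReLU base networks can require nearly full width already at $\rho=1$.

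## 1 Introduction

Low-rank adaptation (LoRA) finetunes a pretrained model by adding a product $U_lV_l^\top$ to each weight matrix (Hu et al., 2022). A popular base model has many such finetunes, and evaluating each one is expensive. Putterman et al. (2024) proposed Learning on LoRAs (LoL), in which a second network reads the factors and predicts properties of the finetuned model.

Their experiments suggest that this network can be very small. Their GL-net projects each factor to about 32 rows, and often needs only one equivariant linear layer. It predicts the validation loss of finetunes of a 1.5B-parameter language model with $R^2=.998$. On an attribute prediction task, it also transfers to ranks absent from its training set. Their universality theorem, however, takes the projections to be identity matrices and gives no bound on the size of the head. This leaves the basic question open: *can the behavior of a deep finetuned model be predicted by a network much smaller than the model itself?*

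We answer this question with matching upper and lower bounds. The required width is governed by the size $\rho$ of the perturbation that the LoRA injects into the hidden states. Up to stability factors, $\rho^2$ bounds the number of neurons that the LoRA can push out of their linear regime. We show that the optimal width is $\rho^2$ and the optimal size is $n\rho^2$, up to polylogarithmic factors. The predictor is therefore asymptotically smaller than the base model when $\rho^2$ is sufficiently far below $n$. When $\rho^2$ is close to $n$, no architecture achieves a polynomial saving in the worst case.

For the upper bound, we split the change in each hidden state into a linear part and a nonlinear remainder. The linear part is dense and cannot be recovered from a narrow projection. Its effect on later layers, however, can be folded into the equivariant layer in advance. The remainder is concentrated on a few neurons, and the head can locate them. For the lower bounds, we build a noise-stable base network that stores about $n\rho^2$ bits, any one of which a rank-one LoRA can retrieve.

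## 2 Background and Related Work

**LoRAs and GL-net.** The update $\Delta_l=U_lV_l^\top$ is unchanged by $(U_l,V_l)\mapsto(U_lR,V_lR^{-\top})$ for $R\in\mathrm{GL}(r)$. A GL-net with one equivariant layer (Putterman et al., 2024) computes the invariant features
$$(\Phi_lU_l)(\Psi_lV_l)^\top=\Phi_l\Delta_l\Psi_l^\top$$
and passes them to an MLP head. Its *width* is the largest number of rows of any $\Phi_l$ or $\Psi_l$. Our heads are sparsely connected and use ReLU and square units, so they can multiply exactly. Han et al. (2026) instead remove the symmetry by canonicalization.

**Expressivity of weight-space models.** Navon et al. (2023) show that weight-space networks can simulate the forward pass of an input network. Dayan et al. (2026) prove universality for continuous functionals of the input network's function, the setting of performance prediction. These results do not give predictors smaller than the input network.

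**Sketching perturbed networks.** Linearization is a standard model of finetuning (Malladi et al., 2023; Afzal et al., 2026), and it combines well with random projections (Park et al., 2023). Its approximation error does not decrease as the sketch grows. The closest nonlinear result that we know is due to Gunn (2026), who sketches circuits whose Taylor tensors have rapidly decaying Frobenius norms. In our setting these norms can grow with $n$, and derivatives beyond the second need not exist.

Our assumption is noise stability, in the spirit of Arora et al. (2018) and Wei and Ma (2020). Daniely and Granot (2019) and Magen and Shamir (2023) exploit smooth activations to bound the sample complexity of ordinary learning. Our upper bound uses Johnson–Lindenstrauss (1984) projections, coordinate estimation from sketches (Charikar et al., 2002), and soft thresholding (Donoho, 1995).

**Codes and fault tolerance.** Our lower bounds use expander decoding (Sipser and Spielman, 1996) and computation on encoded data (Spielman, 1996). The code is nested over dyadic scales, an idea used for relaxed local correction by Kumar and Mon (2024). The Gaussian channel argument for linear measurements follows Price and Woodruff (2011).

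## 3 A GL-net for Performance Prediction

**Table 1:** Worst-case cost of performance prediction for base networks of width $n$. The depth, the stability constant and the inverse accuracy are polylogarithmic in $n$, and $1\le\rho^2\le n/\mathrm{polylog}(n)$. No entry depends on the rank.

| Base network | GL-net width | Predictor size | Labelled LoRAs (base unknown) |
|---|---|---|---|
| Smooth, perturbation size $\rho$ | $\tilde\Theta(\rho^2)$ | $\tilde\Theta(n\rho^2)$ | $\tilde\Theta(n\rho^2)$ |
| ReLU, perturbation size $1$ | $\tilde\Omega(n)$ | $\tilde\Omega(n^2)$ | $\tilde\Omega(n^2)$ |

We first formalize the task and then describe the predictor. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1_j$ is a standard basis vector, and $C$ denotes absolute constants.

### 3.1 Performance Prediction Tasks

A base network of width $n\ge2$ and depth $L$ computes
$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma_l(z_l)\in\mathbb R^n .$$
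Its logits are $Ah_L$, where $A\in\mathbb R^{n\times n}$ has rows of norm at most $1$. Each $\sigma_l$ acts coordinatewise, and different neurons may have different activations. The network is *smooth* if every activation and its derivative are 1-Lipschitz. This includes the identity, tanh and softplus, and also GELU and SiLU after rescaling. A superscript $\Delta$ refers to the finetuned network, with weights $W_l+\Delta_l$.

A *task* is a distribution over examples $(x,y)$ together with a loss $\ell$. The loss is either the cross-entropy $\log\sum_ie^{o_i}-o_y$ or the single logit $o_y$. Both are 2-Lipschitz for $\|\cdot\|_\infty$. The prediction target is
$$f(\Delta)=\mathbb E_{(x,y)}\big[\ell(Ah_L^\Delta,y)-\ell(Ah_L,y)\big].$$

For errors $e_1,\dots,e_L\in\mathbb R^n$, the *noisy run* of the finetuned network is
$$h_0^e=x,\qquad z_l^e=(W_l+\Delta_l)h^e_{l-1}+b_l,\qquad h_l^e=\sigma_l(z_l^e)+e_l .$$

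**Definition 3.1 (Admissible LoRAs).** Let $\Lambda,\rho\ge1$. A LoRA is *$(\Lambda,\rho)$-admissible* if the following hold at every input $x$ of the task.

1. *Size.* $\|\Delta_l\|_F\le\Lambda$ for all $l$, and $\sum_l\|\Delta_l\|_F\|h_{l-1}\|\le\rho$.
2. *Stability.* Whenever $\sum_j\|e_j\|\le\rho$, we have $\|z_l^e-z_l^\Delta\|\le\Lambda\sum_{j<l}\|e_j\|$ for all $l$.

Stability always holds if $\Lambda\ge\prod_l\max(1,\|W_l+\Delta_l\|)$, and it can hold with much smaller $\Lambda$. We make no assumption on the rank or on how the weights were trained.

An admissible LoRA satisfies $|f(\Delta)|\le2\Lambda\rho$ (Appendix A), so $\rho$ is the natural unit of error. We call a predictor $\hat f$ *$\epsilon$-accurate at $\Delta$* if
$$|\hat f(\Delta)-f(\Delta)|\le\epsilon\rho .$$
For absolute error $\epsilon$, replace $\epsilon$ by $\epsilon/\rho$.

**An example.** Take $L=2$, identity activations, zero base weights and biases, $A=I$ and $x=\mathbf 1_1$. For unit vectors $u,v$, the LoRA $\Delta_1=u\mathbf 1_1^\top$, $\Delta_2=\mathbf 1_1v^\top$ is $(1,1)$-admissible, and its first logit is $v^\top u$. The linearization of this logit is zero, and its second Taylor tensor has Frobenius norm of order $\sqrt n$.

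A GL-net of width below $n$ cannot distinguish $u=v$ from $u=-v$ when $v\in\ker\Phi_1$. Thus no narrow model is accurate on all LoRAs at once. We ask instead for accuracy with high probability under an arbitrary distribution of LoRAs.

**Extension to shared weights.** If one update $\Delta$ is applied at $T$ positions, then $\Delta_l=\sum_tP_t\Delta Q_t^\top$ for coordinate embeddings $P_t,Q_t$. Hence $\Phi\Delta_l\Psi^\top=\sum_t(\Phi P_t)\Delta(\Psi Q_t)^\top$, which a GL-net $T$ times wider computes from the shared factors. Residual connections can be written with identity neurons. Attention and regularized normalization can be written with smooth scalar functions on bounded ranges. The parameters $n,L,\Lambda,\rho$ are then those of the unrolled network.

### 3.2 Constructing the Predictor

We describe the predictor for one example $x$. The full model averages over a small sample of examples.

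#### 3.2.1 Sketched Forward Pass

From the base network, define
$$D_l=\mathrm{diag}(\sigma_l'(z_l)),\qquad R_l(t)=\sigma_l(z_l+t)-h_l-D_lt,\qquad J_{lj}=W_lD_{l-1}\cdots W_{j+1}D_j,$$
with $J_{ll}=I$. Let $G_l$ be the coordinatewise, thresholded, piecewise linear approximation of $R_l$ given by Lemma 2 below.

Draw independent matrices $S_1,\dots,S_L\in\mathbb R^{w\times n}$ and $\Psi_1,\dots,\Psi_{L+1}\in\mathbb R^{w'\times n}$, where $w'\le w$. Their entries are independent centered Gaussians, of variance $1/w$ and $1/w'$ respectively. Starting from $\tilde h_0=x$ and $g_0=0$, set
$$
\begin{aligned}
p_l&=\Psi_l\tilde h_{l-1}, &\qquad \delta_l&=W_l(\tilde h_{l-1}-h_{l-1})+\Delta_l\Psi_l^\top p_l,\\
g_l&=G_l(S_l^\top S_l\delta_l), & \tilde h_l&=h_l+D_l\delta_l+g_l .
\end{aligned}\tag{1}
$$
With $p_{L+1}=\Psi_{L+1}\tilde h_L$, the predicted logits are
$$\tilde o=Ah_L+A\Psi_{L+1}^\top(p_{L+1}-\Psi_{L+1}h_L).$$
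The vectors $\delta_l$ and $\tilde h_l$ appear only in the analysis. We now show that a narrow GL-net computes $\tilde o$ without forming them.

#### 3.2.2 Equivariant Linear Layer

Unrolling (1) gives, for any matrix $X$,
$$X\delta_l=\sum_{j\le l}\Big[(XJ_{lj}W_j)\,g_{j-1}+(XJ_{lj}\Delta_j\Psi_j^\top)\,p_j\Big].\tag{2}$$
We need this only for $X=S_l$ and $X=\Psi_{l+1}D_l$. Let $\Phi_j$ be the vertical stack of $S_lJ_{lj}$ and $\Psi_{l+1}D_lJ_{lj}$ over $l=j,\dots,L$. It has at most $2Lw$ rows. Every matrix in (2) that involves the LoRA is then a block of the invariant feature $\Phi_j\Delta_j\Psi_j^\top$.

#### 3.2.3 Invariant Head

Suppose that the head has computed $p_1,\dots,p_l$ and $g_0,\dots,g_{l-1}$. It obtains $S_l\delta_l$ and $\Psi_{l+1}D_l\delta_l$ from (2). It then computes $g_l$ and
$$p_{l+1}=\Psi_{l+1}(h_l+g_l)+\Psi_{l+1}D_l\delta_l .$$
This takes $O(1)$ layers per base layer and one multiplication per feature. With skip connections, and apart from the $G_l$, the whole model has $O(L^2w(n+w'))$ weights. Replacing skip connections by identity units costs a factor of the depth. All the fixed matrices in (2) can be computed with $O(Lw)$ backward passes through the base network.

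## 4 Theory

We now state the results summarized in Table 1. The proofs are in the appendices. Let $0<\epsilon,\gamma<1/2$. The notation $\tilde O$ hides a fixed polynomial in $L$, $\Lambda$, $1/\epsilon$ and $\log(n/\gamma)$.

**Theorem 1 (Prediction).** *For every smooth base network, every task and all $\Lambda,\rho\ge1$, there is a random GL-net $\hat f$ with one equivariant linear layer and the following properties.*

1. *For every $(\Lambda,\rho)$-admissible LoRA $\Delta$, of any rank, $\hat f$ is $\epsilon$-accurate at $\Delta$ with probability at least $1-\gamma$.*
2. *Its width and its number of invariant features are $\tilde O(\rho^2)$. It has $\tilde O(n\rho^2)$ parameters and depth $O(L+\log n)$.*
3. *Its architecture depends only on $n,L,\Lambda,\rho,\epsilon,\gamma$ and the choice of loss. Its weights are computed from $\tilde O(1)$ task examples using $\tilde O(\rho^2)$ backward passes through the base network.*

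By Fubini's theorem, for every distribution $\mu$ over admissible LoRAs, some fixed GL-net of this size is accurate with $\mu$-probability at least $1-\gamma$. The distribution may mix ranks. By a union bound, accuracy on all of $N$ given LoRAs costs only a further factor $\mathrm{polylog}\,N$.

**Theorem 2 (Learning).** *Let the smooth base network, the task distribution, and a distribution $\mu$ over $(\Lambda,\rho)$-admissible LoRAs be unknown. Draw $\tilde O(n\rho^2/\gamma^2)$ independent pairs $(\Delta,f(\Delta))$ with $\Delta\sim\mu$. In the architecture of Theorem 1, choose weights that minimize the number of inaccurate predictions on this sample. With probability at least $1-\gamma$, the resulting model is $\epsilon$-accurate with $\mu$-probability at least $1-2\gamma$.*

**Theorem 3 (Optimality).** *There is an absolute constant $C$ such that the following holds for all large $n$. Put $Q=\lceil\log_2n\rceil^C$, let $1\le\rho^2\le n/Q$, and take $\epsilon=1/3$. All base networks below are smooth, of width $n$ and of a common depth at most $Q$. The task is one fixed example. All LoRAs have rank at most one and are $(Q,\rho)$-admissible.*

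1. *(Width.) There are a base network and a distribution $\mu$ such that any function of linear measurements of $\Delta$ that is accurate with probability at least $3/4$ uses at least $\rho^2/Q$ measurements. Any such model that begins with an equivariant linear layer has width at least $\rho^2/Q$, whatever its later layers are.*
2. *(Size.) There are a set $\mathcal B$ of base networks, a distribution $\mu$, and an integer $N\ge n\rho^2/Q$ with the following property. If a family of predictors contains, for each base network in $\mathcal B$, a member that is accurate with probability at least $3/4$, then specifying a member takes at least $N/6$ bits.*
3. *(Samples.) For the same $\mathcal B,\mu,N$, every learner that sees only $N/2$ or fewer labelled LoRAs has expected failure probability at least $1/4$ on some base network in $\mathcal B$.*

Unbounded precision does not evade part 2 for networks of polylogarithmic depth with ReLU and square units. These need $n\rho^2/\mathrm{polylog}(n)$ real parameters (Appendix C.4).

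**Theorem 4 (Necessity of smoothness).** *For ReLU base networks and $(2Q,1)$-admissible LoRAs, the conclusions of Theorem 3 hold with $n/Q^2$ in place of $\rho^2/Q$ and $n^2/Q^2$ in place of $n\rho^2/Q$.*

## 5 Conclusion

A single equivariant linear layer followed by an invariant head is an optimal architecture for performance prediction, up to polylogarithmic factors. Its width should scale with the squared size of the perturbation and need not grow with the rank. The results also show the value of the base weights. With them no labelled LoRAs are needed, while without them about $n\rho^2$ can be necessary.

The hidden factors are large, so the theorems give a scaling law and not a numerical choice of width. We have not measured $\rho$ or $\Lambda$ on trained models, and the lower bounds use designed base networks. It remains open whether gradient descent finds the predictor, and when training at a single rank suffices to find one that works at all ranks.

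## A Proof of Prediction: Theorem 1

We show that the sketched forward pass is exactly a noisy run of the finetuned network, with small errors. We begin with two lemmas.

**Lemma 1.** *Let $S\in\mathbb R^{w\times n}$ have independent $N(0,1/w)$ entries. For fixed $u,v$ and $0<\eta<1$,*
$$\Pr\big[\,|u^\top(S^\top S-I)v|>\eta\|u\|\|v\|\,\big]\le4e^{-\eta^2w/8}.$$

*Proof.* We may take $u,v$ to be unit vectors. Apply the standard bound $\Pr[|\chi_w^2/w-1|>\eta]\le2e^{-\eta^2w/8}$ to $\|S(u+v)\|^2$ and $\|S(u-v)\|^2$, and polarize. ∎

The next lemma is the only place where we use that the derivatives are Lipschitz. It turns an additive error in the input of a remainder into a relative error in its output.

**Lemma 2.** *Suppose that $R(0)=R'(0)=0$ and $R'$ is 1-Lipschitz. For $0<\tau\le M$, there is a continuous piecewise linear $G$ with $O(M/\tau)$ pieces such that*
$$|G(\hat t)-R(t)|\le3\tau|t|\qquad\text{whenever } |t|\le M \text{ and } |\hat t-t|\le\tau .$$

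*Proof.* Let $\bar R$ interpolate $R$ linearly on $\tau\mathbb Z\cap[-M-\tau,M+\tau]$, and extend it by constants. For $u$ in a grid interval $[j\tau,(j+1)\tau]$,
$$|\bar R(u)-R(u)|\le\tfrac12(u-j\tau)((j+1)\tau-u)\le\tfrac12\tau|u|,$$
where the last step holds because $0$ is a grid point.

Define $G(\hat t)=\bar R(u)$ with $u=\mathrm{sign}(\hat t)\max(|\hat t|-\tau,0)$. If $|\hat t-t|\le\tau$, then $u$ lies between $0$ and $t$, and $|u-t|\le2\tau$. Between $0$ and $t$ we have $|R'|\le|t|$. Hence $|G(\hat t)-R(t)|\le\frac12\tau|t|+2\tau|t|$. ∎

For the construction of Section 3.2, choose
$$M=4\Lambda\rho,\qquad \eta=\frac{\epsilon}{192L\Lambda^3\rho},\qquad \eta'=\frac{\epsilon}{12L\Lambda^3},\qquad \tau=\eta M,$$
$$w=\lceil8\eta^{-2}\log(12nL/\gamma)\rceil,\qquad w'=\lceil8\eta'^{-2}\log(12nL/\gamma)\rceil .$$
Obtain $G_l$ by applying Lemma 2 to each coordinate of $R_l$. This uses $O(Ln/\eta)\le O(Lnw)$ ReLU units.

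**Proposition 1.** *For every admissible $\Delta$ and every input $x$ of the task, $\|\tilde o-Ah_L^\Delta\|_\infty\le\epsilon\rho$ with probability at least $1-\gamma$.*

*Proof.* **The good event.** Put $\xi_l=\Delta_l(\Psi_l^\top\Psi_l-I)\tilde h_{l-1}$. Reveal the random matrices in the order $\Psi_1,S_1,\Psi_2,S_2,\dots,\Psi_{L+1}$. By (1), $\tilde h_{l-1}$ is determined before $\Psi_l$ is revealed, and $\delta_l$ is determined before $S_l$.

We may therefore apply Lemma 1 conditionally, with $u$ a row of $\Delta_l$, of $I$, or of $A$. There are at most $3nL$ applications. With probability at least $1-\gamma$, for all $l$,
$$\|\xi_l\|\le\eta'\|\Delta_l\|_F\|\tilde h_{l-1}\|,\qquad \|S_l^\top S_l\delta_l-\delta_l\|_\infty\le\eta\|\delta_l\|,\qquad \|\tilde o-A\tilde h_L\|_\infty\le\eta'\|\tilde h_L-h_L\|.\tag{3}$$
Assume (3) from now on.

**The base pass is a noisy run.** The activations are 1-Lipschitz, so stability also gives
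$$\|h_l^e-h_l^\Delta\|\le\Lambda\sum_{j\le l}\|e_j\|\quad\text{whenever }\sum_{j\le l}\|e_j\|\le\rho.\tag{4}$$
Here we use that errors in later layers do not affect layer $l$ and may be set to zero.

Consider the errors $h_l-\sigma_l(z_l+\Delta_lh_{l-1})$. Their norms sum to at most $\sum_l\|\Delta_lh_{l-1}\|\le\rho$. The resulting noisy run has activations $h_l$ and preactivations $z_l+\Delta_lh_{l-1}$. Thus
$$\|h_l-h_l^\Delta\|\le\Lambda\rho,\qquad \|z_l-z_l^\Delta\|\le(\Lambda+1)\rho .\tag{5}$$

**The sketched pass is a noisy run.** Define
$$e_l=\tilde h_l-\sigma_l\big((W_l+\Delta_l)\tilde h_{l-1}+b_l\big).$$
Then $h_l^e=\tilde h_l$, and (1) gives $z_l+\delta_l=z_l^e+\xi_l$. It follows that
$$e_l=\big[g_l-R_l(\delta_l)\big]+\big[\sigma_l(z_l^e+\xi_l)-\sigma_l(z_l^e)\big].\tag{6}$$

We prove by induction that $\|e_l\|\le\epsilon\rho/(2L\Lambda)$. Suppose that this holds for all earlier layers. By (4) and (5), $\|\tilde h_{l-1}-h_{l-1}\|\le2\Lambda\rho$. By (3) and the size condition,
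$$\|\xi_l\|\le\eta'(\rho+2\Lambda^2\rho)\le\frac{\epsilon\rho}{4L\Lambda}.$$
Stability and (5) now give
$$\|\delta_l\|\le\|z_l^e-z_l^\Delta\|+\|z_l^\Delta-z_l\|+\|\xi_l\|\le\Lambda\rho+(\Lambda+1)\rho+\rho\le M .$$
So by (3), every coordinate of $\delta_l$ is estimated to within $\tau$. Apply Lemma 2 to each coordinate and sum the squares:
$$\|g_l-R_l(\delta_l)\|\le3\tau\|\delta_l\|\le3\eta M^2=\frac{\epsilon\rho}{4L\Lambda}.$$
Equation (6) completes the induction.

Finally, (4) gives $\|\tilde h_L-h_L^\Delta\|\le\epsilon\rho/2$, and (3) gives $\|\tilde o-A\tilde h_L\|_\infty\le2\eta'\Lambda\rho\le\epsilon\rho/2$. The rows of $A$ have norm at most $1$, so the proposition follows. ∎

*Proof of Theorem 1.* By (5), the change in loss on any example is at most $2\Lambda\rho$ in absolute value. Draw $N_0=\lceil C\Lambda^2\epsilon^{-2}\log(1/\gamma)\rceil$ examples. By Hoeffding's inequality, their mean change in loss is within $\epsilon\rho/2$ of $f(\Delta)$, except with probability $\gamma/2$.

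Apply Proposition 1 to each example, with accuracy $\epsilon/8$ and failure probability $\gamma/(2N_0)$. Except with probability $\gamma/2$, replacing the true logits by the predicted ones changes every loss by at most $\epsilon\rho/4$. Stack the matrices $\Phi_l$ over the examples, and likewise the $\Psi_l$. The features needed for each example are diagonal blocks of the stacked features.

It remains to evaluate the loss in the head. A single logit is linear. For the cross-entropy, compute $\log\sum_ie^{o_i}$ by a balanced binary tree of the operation
$$(a,b)\mapsto\log(e^a+e^b)=\max(a,b)+\log(1+e^{-|a-b|}).$$
This operation is 1-Lipschitz for $\|\cdot\|_\infty$, so approximation errors add over the $\lceil\log_2n\rceil$ levels. The function $\log(1+e^{-t})$ is bounded and monotone on $t\ge0$. Hence $O(\epsilon^{-1}\log n)$ linear pieces per node give total error at most $\epsilon/4$.

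The head subtracts the base losses, which are constants, and averages. The total error is at most $\epsilon\rho$. Since $w=\tilde O(\rho^2)$ and $w',N_0=\tilde O(1)$, parts 2 and 3 follow from Section 3.2. The rank enters neither the construction nor the proof. ∎

## B Proof of Learning: Theorem 2

We use the counting argument of Bartlett et al. (1998). It rests on Warren's bound: $q\ge P$ polynomials of degree at most $d$ in $P$ variables have at most $2(2eqd/P)^P$ patterns of positive and nonpositive values (Anthony and Bartlett, 1999, Theorem 8.3).

Let the architecture have $P$ parameters and $H$ hidden layers, and fix $N$ labelled LoRAs. The invariant features are quadratic in the parameters. Partition the parameter space layer by layer, according to which ReLUs are active on each input. On each part, the preactivations of the next layer are polynomials of degree at most $4^{H+1}$.

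Each refinement involves at most $2NP$ polynomials. This includes the last one, which compares each output with two thresholds. The number of patterns is therefore at most
$$(C\,4^HN)^{P(H+1)}.\tag{7}$$
Thus the sets $\{(\Delta,t):|\hat f(\Delta)-t|>\epsilon\rho\}$ form a class of VC dimension $O(PH(H+\log P))=\tilde O(n\rho^2)$.

For a class of VC dimension $V$, a sample of size $C(V+\log(1/\gamma))/\gamma^2$ estimates all probabilities to within $\gamma/2$, with probability at least $1-\gamma$ (Anthony and Bartlett, 1999, Chapter 4). By Theorem 1, some choice of weights fails with $\mu$-probability at most $\gamma$. So the empirical minimizer fails with $\mu$-probability at most $2\gamma$. ∎

## C Proof of Optimality: Theorems 3 and 4

Put $\lambda=\lceil\log_2n\rceil$, and write "poly" for quantities bounded by a fixed power of $\lambda$. The exponent in $Q$ is chosen last, so that $Q$ dominates all of them. Let $k=2^s$ be the largest power of two with $k\le\rho^2$.

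We need a network that selects one of $k$ bits and outputs $k$ copies of it. Direct copying would amplify noise by a factor $\sqrt k$. We instead double the number of copies $s$ times, and correct errors before each doubling.

### C.1 A Nested Code

Let $d=2\lambda+1$, let $\nu$ be the power of two in $[2d\lambda,4d\lambda)$, and put $\kappa=2^{34}\nu$.

**Lemma 3.** *For each power of two $m$ with $\kappa\le m\le k$, there are $d$ partitions of $[m]$ into sets of size $\nu$, called checks, with the following property. Given $E\subset[m]$, call a position $u$ spoiled if more than $d/2$ of its $d$ checks meet $E\setminus\{u\}$. If $|E|\le m/\kappa$, then at most $|E|/2$ positions are spoiled.*

*Proof.* Choose the partitions independently and uniformly. Fix a set of size $t\le2m/\kappa$, and place its elements into each partition one at a time. Conditionally on the past, an element lands in an already occupied check with probability at most $t\nu/(m-t)\le2^{-32}$.

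The probability of more than $dt/16$ such events is at most $2^{dt}2^{-2dt}=2^{-dt}$. Since $\sum_{t\ge1}m^t2^{-dt}<1$, we can fix partitions in which every set of size $t\le2m/\kappa$ meets at least $\frac{15}{16}dt$ checks.

We may assume that $E$ is nonempty. At least $2\cdot\frac{15}{16}d|E|-d|E|=\frac78d|E|$ checks meet $E$ exactly once. So at most $d|E|/8$ incidences of $E$ lie in other checks, and at most $|E|/4$ elements of $E$ are spoiled.

Now let $F$ be any set of spoiled positions outside $E$ with $|F|\le|E|$. Counting the checks that meet $E\cup F$ gives
$$\tfrac{15}{16}d(|E|+|F|)\le d|E|+\tfrac12d|F|,$$
so $|F|\le|E|/7$. Hence at most $|E|/7$ positions outside $E$ are spoiled. Since $\frac14+\frac17<\frac12$, the lemma follows. ∎

Let $\mathcal C\subset\mathbb F_2^k$ consist of the words that have even parity on every check, within every dyadic interval of length $m\ge\kappa$. There are at most $\lambda dk/\nu\le k/2$ linear constraints. So there is a set $I$ of at least $k/2$ positions such that $c\mapsto c_I$ is a bijection from $\mathcal C$ to $\{0,1\}^I$.

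### C.2 A Stable Selector

The selector is a Boolean circuit with inputs $a,q\in\{0,1\}^k$ and controls $\pi\in\{0,1\}^{s\times k}$. An input is *valid for $(c,i)$*, where $0\le i<k$, if $a\oplus q=c\in\mathcal C$ and $\pi=\pi(i)$. Here row $j$ of $\pi(i)$ consists of $k$ copies of the $j$-th most significant bit of $i$.

The circuit starts from the state $v^0=a\oplus q$. In stage $j=1,\dots,s$, it cuts $v^{j-1}$ into blocks of length $m=k/2^{j-1}$ and performs two steps in each block.

1. **Repair.** If $m\ge\kappa$, each check containing a position $u$ casts a vote, equal to the parity of its other bits. The repaired bit $u$ is the majority of these $d$ votes. If $m<\kappa$, the bit is copied.
2. **Select.** For $u$ in the first half of the block, each of the positions $u$ and $u+m/2$ reads its own control bit in row $j$. It takes the repaired bit $u$ if the control is $0$, and the repaired bit $u+m/2$ otherwise.

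The result is $v^j$. On a valid input, every vote equals the bit that it concerns. By induction, $v^j$ consists of $2^j$ copies of $c$ restricted to the dyadic interval of length $k/2^j$ containing $i$. So $v^s$ consists of $k$ copies of $c_i$.

Give every bit of $v^0$, every repaired bit and every selected bit its own *cell*. A cell is a subcircuit of poly many AND, OR, NOT, copy and majority gates, and no two cells share a gate. Each input gate, and each copy gate carrying a control, belongs to the one cell that uses it. Within a repair cell, the votes have separate subcircuits. After padding with copies the circuit is layered. Its depth, fan-in and fan-out are poly, and its width is at most $kP_0$, where $s+2\le P_0\le\text{poly}$.

Let $\theta(t)=\int_{-\infty}^t\max(0,1-|u|)\,du$. This is a smooth activation with values in $[0,1]$. It equals $0$ for $t\le-1$ and $1$ for $t\ge1$. We realize AND, OR, NOT, copy and majority as $\theta$ applied to
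$$4(t_1+t_2)-6,\qquad 4(t_1+t_2)-2,\qquad 2-4t_1,\qquad 4t_1-2,\qquad 4\big(\textstyle\sum_jt_j-d/2\big).$$
On Boolean inputs these have absolute value at least $2$. Input gates also use $\theta$, and we require their preactivations to have absolute value at least $3/2$.

**Lemma 4.** *Run the selector on a valid input, adding an arbitrary real number to each preactivation. Call a gate hit if its added number exceeds $1/2$ in absolute value. Call it wrong if its output differs from its output in the unperturbed run. If $t$ gates are hit, then at most $\mathrm{poly}\cdot t$ gates are wrong.*

*Proof.* A gate that is not hit and has no wrong input is not wrong. Wrong gates may have non-Boolean outputs, but these lie in $[0,1]$. A majority gate that is not hit is therefore correct whenever more than $d/2$ of its votes are correct.

Give a block of length $m$, whose set of wrong bits is $E$, the potential $\min(m,\kappa|E|)$. This is at least $|E|$. In the next stage the block becomes two blocks of length $m/2$. Suppose that the cells performing this step contain $t'$ hits.

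- If $\kappa|E|>m$, the old potential is $m$, and the two new potentials sum to at most $m$.
- If $\kappa|E|\le m$, then either $E$ is empty or Lemma 3 applies. Apart from cells containing a hit, at most $|E|/2$ repaired bits are wrong. Each repaired bit feeds two selected bits, so at most $|E|+2t'$ selected bits are wrong. The potential increases by at most $2\kappa t'$.

A bit of $v^0$ is wrong only if its cell contains a hit. Hence every state $v^j$ has total potential at most $2\kappa t$, and so at most $2\kappa t$ wrong bits.

A cell contains a wrong gate only if it contains a hit or reads a wrong bit. Each bit is read by poly many cells. So at most $\mathrm{poly}\cdot t$ repair cells contain a wrong gate, and then the same holds for selection cells. Each cell has poly many gates. ∎

### C.3 The Base Networks and the LoRAs

The base network consists of $B=\lfloor n/(2kP_0)\rfloor\ge n/(4kP_0)$ parallel modules. Unused neurons have the identity activation and zero weights and biases. The only example is $x=\rho\mathbf 1_1$. We take $A=I$, and the loss is the first logit.

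- Layers $1$ and $L$ have identity activations and zero weights and biases. Each module owns $k(s+2)$ neurons of layer $1$. Write their values as $(\alpha,q,\pi)/\sqrt{s+2}$, with $\alpha,q\in\mathbb R^k$ and $\pi\in\mathbb R^{s\times k}$.
- Layers $2,\dots,L-1$ contain one selector per module, and the only gates in layer $L-1$ are their outputs. In module $\beta$, the three groups of input gates have preactivations
$$4k^{-1/2}Y_\beta\alpha-2,\qquad 4q-2,\qquad 4\pi-2,$$
where $Y_\beta\in\mathbb R^{k\times k}$ is chosen below.

Without finetuning, each selector receives the all-zero input, which is valid for $(0,0)$. Thus $h_{L-1}=h_L=0$.

Define a LoRA $\Delta(\beta,\alpha,q,i)$ as follows. Let $u$ equal $(\alpha,q,\pi(i))/\sqrt{s+2}$ on module $\beta$ and zero elsewhere. Let $\chi_\beta$ be the indicator vector of the outputs of that module. Set
$$\Delta_1=\rho^{-1}u\mathbf 1_1^\top,\qquad \Delta_L=k^{-1/2}\mathbf 1_1\chi_\beta^\top,\qquad \Delta_l=0\ \text{otherwise}.$$

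**Lemma 5.** *Suppose that $\|\alpha\|^2+\|q\|^2\le2k$ and that every $Y_{\beta'}$ has norm at most $C\sqrt{\lambda k}$. Suppose that after finetuning, the input gates of module $\beta$ have preactivations of absolute value at least $3/2$ and encode an input valid for $(c,i)$. Then $\Delta(\beta,\alpha,q,i)$ is $(\mathrm{poly},\rho)$-admissible, and $f(\Delta)=\sqrt k\,c_i$.*

*Proof.* Module $\beta$ outputs $k$ copies of $c_i$, which gives the value of $f$. We have $\|u\|\le\sqrt k\le\rho$, $\|\Delta_L\|_F=1$ and $h_{L-1}=0$, so the size condition holds.

Every $W_l$ has norm poly. For $l=2$ this follows from the bound on the $Y_{\beta'}$. For the other layers, all absolute row sums and column sums are poly.

In a noisy run, the vector added to the preactivations of a selector layer $l$ is $W_le_{l-1}$. The number of hit gates is therefore at most
$$4\sum_l\|W_le_{l-1}\|^2\le\text{poly}\cdot\Big(\sum_j\|e_j\|\Big)^2 .$$
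By Lemma 4, applied in every module, a bound of the same form holds for the number of wrong gates. Each wrong gate errs by at most $1$. Hence $\|h_l^e-h_l^\Delta\|\le\text{poly}\cdot\sum_j\|e_j\|$ for $l<L$. We may set the errors after layer $l$ to zero. Multiplying by $W_{l+1}+\Delta_{l+1}$ then proves stability, for errors of any size. ∎

Since $\sqrt k>\rho/\sqrt2>2\rho/3$, a $\frac13$-accurate prediction reveals $c_i$ when compared with $\sqrt k/2$.

### C.4 Proof of Theorem 3

**Width.** Take every $Y_\beta=0$. Draw independently a uniform $c\in\mathcal C$, a uniform $i\in I$, and $\zeta\sim N(0,n^{-2}I_k)$. Consider the LoRA $\Delta(1,0,c+\zeta,i)$.

For large $n$, the event $\|\zeta\|_\infty\le1/8$ has probability at least $0.99$, and on this event Lemma 5 applies. Let $\mu$ be the law of the LoRA conditioned on this event. A predictor that is accurate with $\mu$-probability $3/4$ recovers $c_i$ with probability at least $2/3$ under the unconditioned law. We work with the unconditioned law from now on.

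Any $w$ linear measurements of the LoRA equal $Z=\Gamma(c+\zeta)$ plus a known function of $i$, for a fixed matrix $\Gamma$ with $w$ rows. Replacing these rows by an orthonormal basis of their span does not change the information in $Z$. Then $\Gamma\zeta$ has independent $N(0,n^{-2})$ coordinates, and each coordinate of $\Gamma c$ has variance at most $k\le n$. Gaussians maximize entropy at a given variance, so the mutual information satisfies
$$\mathcal I(c;Z)\le\tfrac w2\log_2(1+n^3).$$

The bits $(c_i)_{i\in I}$ are independent and uniform. Let $H_2$ be the binary entropy. Fano's inequality and concavity give
$$\mathcal I(c;Z)\ge\sum_{i\in I}\mathcal I(c_i;Z)\ge\tfrac k2\big(1-H_2(1/3)\big).$$
Thus $w\ge k/(C\lambda)\ge\rho^2/Q$.

Factor these LoRAs with $U_1=u$, so that all other factors are constant. An equivariant linear layer of width $w$ then retains only $\Phi_1u=\Phi_1\Delta_1x$. This is a list of at most $w$ linear measurements, so the same bound applies.

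**A shattered set of LoRAs.** Assign a codeword $c^{\beta j}\in\mathcal C$ and a mask $q^{\beta j}\in\{0,1\}^k$ to each module $\beta$ and each $j\in[k]$. Let column $j$ of $Y_\beta$ be the sign vector $2(c^{\beta j}\oplus q^{\beta j})-1$. Consider the LoRAs
$$\Delta(\beta,\sqrt k\,\mathbf 1_j,q^{\beta j},i),\qquad \beta\in[B],\ j\in[k],\ i\in I .$$
There are $T=Bk|I|\ge nk/(8P_0)$ of them. They depend on the masks but not on the codewords. If all $\|Y_\beta\|\le C\sqrt{\lambda k}$, then by Lemma 5 they are admissible and have scores $\sqrt k\,c_i^{\beta j}$.

Fix the codewords and choose the masks uniformly. Each $Y_\beta$ then has independent uniform signs as entries, so $\Pr[\|Y_\beta\|>C(\sqrt k+t)]\le2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Taking $t^2=\log(8n)$, all the norm bounds hold with probability at least $3/4$.

By averaging, we can fix masks for which the norm bounds hold for at least $3/4$ of the assignments of codewords. These assignments correspond bijectively to the $2^T$ patterns of scores. The Sauer–Shelah lemma says that a family of more than $\sum_{j<N}\binom Tj$ patterns shatters some set of $N$ coordinates. For $N=\lceil T/2\rceil$ this sum is at most $2^{T-1}$.

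We obtain $N\ge n\rho^2/Q$ LoRAs on which every pattern in $\{0,\sqrt k\}^N$ is realized by a base network for which all of them are admissible. Let $\mathcal B$ contain one such network per pattern, and let $\mu$ be uniform on these LoRAs.

**Size.** Threshold the outputs of each predictor at $\sqrt k/2$. Every binary pattern must lie within Hamming distance $N/4$ of the pattern of some predictor. A ball of this radius contains at most $2^{H_2(1/4)N}\le2^{5N/6}$ points. So the family realizes at least $2^{N/6}$ patterns, which proves part 2. For networks with real parameters, ReLU and square units, and polylogarithmic depth, comparison with (7) gives $P\ge N/\mathrm{polylog}(n)$.

**Samples.** Choose the base network uniformly from $\mathcal B$. After at most $N/2$ samples, a fresh LoRA from $\mu$ is unseen with probability at least $1/2$. Its score is then uniform on $\{0,\sqrt k\}$, independently of everything the learner has observed. The expected failure probability is thus at least $1/4$ on average over $\mathcal B$, and hence for some member of $\mathcal B$. ∎

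### C.5 Proof of Theorem 4

Take the construction above with $\rho^2=n/Q$. The analysis used only that $\theta$ takes values in $[0,1]$, vanishes on $t\le-1$, and equals $1$ on $t\ge1$. We may therefore replace it by
$$\tfrac12\big(\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t-1)\big),$$
using two neurons per gate. The modules occupied at most $n/2$ neurons per layer, so the width is still $n$.

Errors $e,e'$ on such a pair act as the single error $(e-e')/2$ on the gate. Each change in a preactivation now appears twice. The stability constant thus grows by a factor of at most $\sqrt2$. Both neurons of each output gate vanish in the base network, so $h_{L-1}=0$ still holds.

Replace the identity activations by ReLU as well. The only value that can be negative there is $c+\zeta$, and $\mathrm{ReLU}(c+\zeta)$ is still within $1/8$ of $c$ in every coordinate.

Finally, divide $x$ and all biases by $\rho$. By positive homogeneity, all activations and scores are divided by $\rho$, while the LoRAs and the stability constant are unchanged. The LoRAs are now $(2Q,1)$-admissible, and accuracy $1/3$ corresponds to the previous accuracy $\rho/3$. The bounds of Theorem 3 at $\rho^2=n/Q$ give the claim. ∎
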